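# What Does Small-Horizon FRITES Sample? The Exact Limiting Bias via Quadrature Across the Gaps of the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-reverse iterations turn a pretrained diffusion model into a Markov chain for Bayesian inverse problems. For linear measurements, the FRITES chain leaves the posterior invariant. For nonlinear measurements, its forward SDE is replaced by one Euler step over a short horizon $t$, and the resulting invariant law is unknown. We determine its limit as $t\to0$ for priors made of separated points or manifolds in general position, each possibly blurred at the scale of the diffusion noise. The limit has the correct shape on every piece but, in general, the wrong weights. The chain replaces the change in log-likelihood across a gap by an explicit quadrature of its gradient, which for unblurred pieces is the trapezoidal rule. When the pieces are equally blurred, the limit is correct for all such priors exactly when the log-likelihood is quadratic. Unequal blurring biases even linear problems. For a non-quadratic log-likelihood and gaps of length at most $\delta$, the worst-case total variation bias is of order $\delta^{3-d}$ in dimension $d\le3$ and equals one for $d\ge4$. Finally, no scheme with a bounded number of gradient evaluations per iteration can remove the bias without using likelihood values.

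## 1 Introduction

In a Bayesian inverse problem, a prior $p_0$ and a log-likelihood $\mathcal L$ define a posterior $q_0\propto e^{\mathcal L}p_0$. When the prior has several modes, their posterior weights say which explanation of the data to believe. A sampler must therefore get these weights right, as well as produce plausible reconstructions.

FRITES (Anonymous, 2026) alternates a forward SDE driven by the likelihood with the reverse SDE of a diffusion prior. Its guarantees concern an exact forward kernel, which is available for linear measurements. In the nonlinear case it uses a single Euler step over a short horizon. The authors note that this may introduce bias and outline a Metropolis correction, but their main algorithm omits it. Experience with Langevin algorithms suggests that the bias should disappear with the horizon.

In this paper, we ask what the Euler chain samples in that limit. The difficulty is that a jump between separated pieces of the prior does not shrink with the horizon. Such jumps are exponentially rare, yet they alone set the weights of the pieces. Our contributions are the following.

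- **Limit law.** We identify the limit of the invariant distribution in total variation, with explicit weights (Theorem 1).
- **Size of the bias.** We characterize when it vanishes (Theorem 2) and find its worst-case order, with critical dimension three (Theorem 3). Higher-order integrators cannot remove it (Theorem 4).
- **Examples.** We compute the bias for a linear Gaussian mixture problem. We also give a phase retrieval problem in which the chain prefers the wrong image at every horizon (Section 4).

Related work is reviewed in Appendix A.

## 2 Preliminaries

### 2.1 Diffusion models

The forward process is $dX_t=-X_t\,dt+\sqrt2\,dW_t$. We use the rescaled variable $z=e^tX_t$, which equals $X_0$ plus Gaussian noise of variance
$$h=e^{2t}-1 .$$
Write $\varphi_h$ for the density of $\mathcal N(0,hI_d)$, and let $\bar p=p_0*\varphi_h$. With the exact score, the reverse SDE from time $t$ has kernel
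$$R_t(z,dx)=\varphi_h(z-x)\,p_0(dx)/\bar p(z).$$

### 2.2 Bayesian inverse problems

An observation $y\in\mathbb R^n$ of $\mathcal A(x)$ with Gaussian noise of variance $\sigma_y^2$ gives $\mathcal L(x)=-|y-\mathcal A(x)|^2/(2\sigma_y^2)$. Unless stated otherwise, our results do not require this form.

### 2.3 FRITES with an Euler forward step

Equation (15) of Anonymous (2026) sets $X_t=(1-t)x+2t\nabla\mathcal L(x)+\sqrt{2t}\,G$, with $G$ standard Gaussian. In our coordinates, the forward kernel and the full iteration are
$$\widehat F_t(x,\cdot)=\mathcal N\big(e^t(1-t)x+2te^t\nabla\mathcal L(x),\;2te^{2t}I_d\big),\qquad \widehat K_t(x,\cdot)=\int\widehat F_t(x,dz)R_t(z,\cdot).\tag{1}$$

## 3 Main Results

### 3.1 Priors with separated pieces

Let $\mu$ be a probability measure whose support $S$ is a union of disjoint compact *pieces* $S_1,\dots,S_k$, and let $\mu_i=\mu(\cdot\mid S_i)$. Give each piece a *thickness* $\gamma_i\in[0,1)$, and set
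$$s_i=(1-\gamma_i)^{-1/2},\qquad p^i=\mu_i*\mathcal N(0,\gamma_is_i^2hI_d),\qquad p_0=\sum_i\mu(S_i)\,p^i .$$
Thus a piece blurred with variance $v$ has thickness $v/(v+h)$. If all thicknesses vanish, the prior is the fixed measure $\mu$. If all are positive, it has a smooth positive density that depends on $t$.

For $\xi\in S_i$, write $s(\xi)=s_i$ and $\gamma(\xi)=\gamma_i$. Define
$$D(a,b)=\frac{|a-b|}{s(a)+s(b)}\quad(a,b\in S),\qquad \rho(x)=\min_{\xi\in S}\frac{|x-\xi|}{s(\xi)}\quad(x\in\mathbb R^d).$$

**Assumption 1.**

(i) **(Likelihood)** $\mathcal L$ is bounded above. Its gradient is locally Lipschitz and grows at most linearly.

(ii) **(Regular pieces)** Each $S_i$ is a finite union of patches. A patch is a Lipschitz image of a cube $[0,1]^l$, $0\le l\le d$, on which $\mu$ is bounded above and below by positive multiples of the image of Lebesgue measure. Any two patches of $S_i$ are linked by a chain of patches whose consecutive intersections have positive measure.

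(iii) **(General position)** There is a tree $\mathcal T$ on $\{1,\dots,k\}$ with the following property. Deleting an edge $ij$ splits $S$ into two sides, and among pairs from opposite sides, $D$ has a unique minimizer $(a,b)$, which lies in $S_i\times S_j$. We call $(a,b)$ a *bridge* and $m=(s_ja+s_ib)/(s_i+s_j)$ its *pass*.

(iv) **(Clear descent)** For every bridge and every $x\in[a,m)$, the minimum defining $\rho(x)$ is attained only at $a$. The same holds with $b$ in place of $a$.

Condition (ii) covers points, and compact connected $C^1$ submanifolds with or without boundary whose densities are bounded above and below. The dimensions of the pieces may differ. Condition (iii) says that the minimum spanning tree of the pieces, and the closest pairs along its edges, are unique. Condition (iv) follows from (iii) when the thicknesses are equal or $k=2$ (Appendix B.3).

### 3.2 Invariant measure in the small-horizon limit

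Define the *defect* of a forward jump from $x$ to $z$ by
$$\varepsilon(x,z)=\mathcal L(x)+\nabla\mathcal L(x)\cdot(z-x)-\mathcal L(z)+\tfrac14|z-x|^2.\tag{2}$$
The first three terms are the error of linearizing $\mathcal L$. The last comes from the Euler approximation of the noise variance. The defect accumulated between $a$ and a pass $m$ is
$$\mathcal E_\gamma(a,m)=\sum_{n\ge0}\varepsilon(x_{n+1},x_n),\qquad x_0=m,\quad x_{n+1}=a+\gamma(x_n-a).\tag{3}$$
In the small-noise limit, the points $x_n$ are those visited by repeated denoising from the pass towards $a$.

**Theorem 1 (Limit law).** *Under Assumption 1, for all small $t$, the kernel $\widehat K_t$ has a unique invariant distribution $\widehat q_t$, and the chain converges to it in total variation from every initial state. Define $c_1,\dots,c_k$, up to a common constant, by*
$$c_j-c_i=\mathcal E_{\gamma_i}(a,m)-\mathcal E_{\gamma_j}(b,m)\quad\text{for every bridge }(a,b)\in S_i\times S_j.\tag{4}$$
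*Then*
$$\lim_{t\to0}\|\widehat q_t-q^\dagger\|_{\rm TV}=0,\qquad\text{where}\quad q^\dagger\propto e^{\mathcal L}\sum_ie^{c_i}\mu(S_i)\,p^i .$$

Let $\pi_i\propto\int_{S_i}e^{\mathcal L}d\mu$ and $\pi_i^\dagger\propto e^{c_i}\pi_i$ be probability vectors. The theorem gives
$$\operatorname{Bias}(\mu):=\lim_{t\to0}\|\widehat q_t-q_0\|_{\rm TV}=\tfrac12\sum_i|\pi_i^\dagger-\pi_i|.$$
In particular, the Euler chain is consistent when there is a single piece, even if the prior is singular.

The proof is in Appendix C.1. A level-set argument shows that $d\widehat q_t/dq_0$ becomes uniformly constant near each piece. A Feynman–Kac formula carries these constants along the bridges. Balancing the flow through each pass then gives (4).

### 3.3 Nonlinear measurements

Suppose that all pieces have the same thickness $\gamma$. Then $\mathcal T$ is the Euclidean minimum spanning tree and the passes are midpoints. With $e=(b-a)/2$, put
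$$I_\gamma(a,b)=(1-\gamma)\sum_{n\ge0}\gamma^n\big[\nabla\mathcal L(a+\gamma^{n+1}e)+\nabla\mathcal L(b-\gamma^{n+1}e)\big]\cdot e .$$
This is a Riemann sum for $\mathcal L(b)-\mathcal L(a)$ on a geometric grid. For $\gamma=0$ it is the trapezoidal rule
$$I_0(a,b)=\tfrac12\big(\nabla\mathcal L(a)+\nabla\mathcal L(b)\big)\cdot(b-a).$$

**Theorem 2 (Exactness).** *Fix a common thickness $\gamma\in[0,1)$. Then (4) reads*
$$c_j-c_i=I_\gamma(a,b)-\big(\mathcal L(b)-\mathcal L(a)\big).\tag{5}$$
*The bias vanishes for every $\mu$ satisfying Assumption 1 if and only if $\mathcal L$ is a polynomial of degree at most two. For Gaussian noise and a non-affine $\mathcal A$, the observations $y$ for which $\mathcal L$ is such a polynomial lie in an affine hyperplane.*

The proof, in Appendix C.6, shows that the quadrature error has a nonzero cubic term.

### 3.4 Size of the bias

A cubic error suggests that small gaps are harmless. Whether this is true depends on the dimension, because the errors add up along the tree.

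**Theorem 3 (Critical dimension).** *Fix a common thickness. Let $\mathcal L\in C^3$ satisfy Assumption 1(i) and be non-quadratic on an open ball $\mathcal B$. Let $B(\delta)$ be the supremum of $\operatorname{Bias}(\mu)$ over all $\mu$ in Assumption 1 that are supported in $\mathcal B$ and whose bridges have length at most $\delta$.*

(i) *If $d\le3$, then $B(\delta)\asymp\delta^{3-d}$ as $\delta\to0$, and $\sup_\delta B(\delta)<1$.*

(ii) *If $d\ge4$, then $B(\delta)=1$ for every $\delta>0$.*

*The lower bounds hold already for uniform distributions on finite sets.*

From dimension four on, an arbitrarily weak nonlinearity can therefore make the limit almost singular to the posterior. The proof is in Appendix C.7. The upper bound is a packing argument, and the lower bound arranges for the quadrature errors to accumulate along a winding path.

### 3.5 Higher-order forward steps

One might hope to repair the chain with several Euler substeps, a Runge–Kutta step or a randomized midpoint. The next result rules out all of these.

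**Theorem 4 (Boundedly many gradients do not suffice).** *Fix $J\ge1$ and $p_0=\frac12(\delta_a+\delta_b)$ with $a\ne b$. Consider Markov kernels on $\{a,b\}$, indexed by $t$, each implemented by a randomized algorithm. The algorithm may call $R_t$ freely. It accesses $\mathcal L$ only through derivatives of order at least one, at no more than $J$ adaptively chosen points per iteration. Then there is a smooth $\mathcal L$, bounded together with each of its derivatives, for which the kernels fail to have unique invariant distributions converging to $q_0$ as $t\to0$.*

The proof, in Appendix C.8, shows that the stationary odds are a rational function of bounded degree, whereas the posterior odds are an exponential. With access to values of $\mathcal L$, a known Metropolis step removes the bias (Appendix D).

## 4 Examples

### 4.1 Gaussian mixture prior with linear measurement

Let $\mathcal A(x)=Ax$ and $Q=A^\top A/\sigma_y^2$, and let the pieces be points. Then $\varepsilon(x,z)=\frac12(z-x)^\top(Q+\frac12I_d)(z-x)$. In (3) we have $x_n-x_{n+1}=(1-\gamma_i)\gamma_i^n(m-a)$, with $m-a=s_i(b-a)/(s_i+s_j)$. Summing the series gives
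$$c_j-c_i=\frac{(b-a)^\top(Q+\frac12I_d)(b-a)}{2(s_i+s_j)^2}\left(\frac1{1+\gamma_i}-\frac1{1+\gamma_j}\right).$$
Across every bridge, the Euler chain overweights the wider component. It is consistent exactly when all components have the same variance. The exact tilted kernel has no such bias.

### 4.2 Phase retrieval

Let $\mathcal A(x)=\operatorname{mag}(Ux)$ for a real or complex matrix $U$. Suppose $y=\mathcal A(a)$ has no zero entry, and let the prior be uniform on the true image $a$ and the image $b=-a/2$. The chain uses $\nabla\mathcal L$ only at $a$ and $b$, so we may smooth $\mathcal L$ elsewhere and apply Theorem 1.

With $\Gamma=|y|^2/(2\sigma_y^2)$, we have $\mathcal L(\tau a)=-\Gamma(1-|\tau|)^2$ and $I_0(a,b)=3\Gamma/4$. Hence
$$\frac{q_0(b)}{q_0(a)}=e^{-\Gamma/4},\qquad\lim_{t\to0}\frac{\widehat q_t(b)}{\widehat q_t(a)}=e^{3\Gamma/4}.$$
A higher signal-to-noise ratio makes the limit more certain of the wrong image.

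The wrong image is in fact preferred at every $t>0$. Let $\bar a,\bar b$ be the means of $\widehat F_t(a,\cdot),\widehat F_t(b,\cdot)$. The probability $R_t(z,\{b\})$ is the logistic function of $(z-m)\cdot(b-a)/h$. Averaging over the Gaussian noise gives a strictly increasing function $\Theta$ with
$$\widehat K_t(a,b)=\Theta\big((\bar a-m)\cdot(b-a)\big),\qquad\widehat K_t(b,a)=\Theta\big((m-\bar b)\cdot(b-a)\big).$$
The first argument exceeds the second by $4te^tI_0(a,b)+(1-e^t(1-t))(|a|^2-|b|^2)>0$. So $\widehat q_t(b)>1/2$.

## 5 Conclusion

In the small-horizon limit, FRITES with an Euler step uses the likelihood exactly within each piece of the prior and integrates its gradient approximately across the gaps. A horizon that is short relative to the likelihood is therefore not enough. The offsets (4) do vanish as all $\gamma_i\to1$, that is, when the horizon is also short relative to the blurring variance of the prior.

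Our analysis fixes the dimension and assumes an exact stochastic reverse step, so it does not cover the DDIM variant used for imaging. It excludes ties between bridges. Like the asymptotic guarantee of FRITES, it describes the limit of many iterations. Crossings are exponentially rare, and the weights in a short run also depend on the initialization.

# Appendix

Appendix A discusses related work, Appendix B collects preliminary estimates, Appendix C contains the proofs, and Appendix D records the Metropolis correction.

## A Related works

One line of work constructs exact or consistent samplers. The linear FRITES kernel builds on the tilted transport of Bruna & Han (2024). Wang et al. (2026) obtain finite-noise exactness for quadratic interactions by Gaussian deconvolution. Split Gibbs methods such as that of Xu & Chi (2024) sample a full likelihood conditional, which makes their invariant law explicit. Kang et al. (2026), Takao et al. (2026) and Liu & Chewi (2026) use Metropolis corrections. These results do not describe the unadjusted kernel (1), which is generally not reversible.

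A second line studies bias. Porteous et al. (2026) analyze guided reverse diffusion through Feynman–Kac formulas. The closest result we know is by Zhang et al. (2022), for a different unadjusted gradient sampler on finite lattices. They prove consistency for log-quadratic targets, bound the bias otherwise, and give a two-state example in which the gradients at the states carry no information. The special role of quadratics and the possibility of persistent bias thus appear in their work. We obtain the exact limit for continuous and blurred pieces of arbitrary dimensions, its sharp worst-case order, and an obstruction that allows gradient queries anywhere. Theorem 4 is compatible with the gradient-only samplers of Chen et al. (2026), which allow a positive error and use a random number of queries.

Our methods draw on metastability. Tree formulas for finite chains are classical (Freidlin & Wentzell, 2012). The sum (3) is analogous to the non-Gibbsian prefactor that Bouchet & Reygner (2016) derived formally for diffusions. The level-set iteration is in the style of De Giorgi, the packing of spanning-tree edges goes back to Gilbert & Pollak (1968), and Theorem 4 uses the symmetrization of Minsky & Papert (1969).

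## B Preliminaries and Background

Constants $c,C>0$ may depend on $d,\mu,\mathcal L$ and the thicknesses, but not on $t$, which is assumed small. Set
$$\Lambda=\log(1/h),\qquad r=\sqrt h\,\Lambda,\qquad\bar\gamma=\max\{\tfrac12,\gamma_1,\dots,\gamma_k\},\qquad\omega(x)=x+x^2.$$
The function $\rho$ is 1-Lipschitz. Assumption 1(ii) gives
$$\mu_i\{\xi:|\xi-a|\le\delta\}\ge c\min(\delta,1)^d\qquad(a\in S_i).\tag{6}$$

### B.1 The Euler kernel as a tilt

Let $\psi_t(x,z)=\log[\widehat F_t(x,z)/\varphi_h(z-x)]$. The Gaussian in (1) has variance $h'=2te^{2t}$ and mean $x+hg$, where $g=\nabla\mathcal L(x)+O(h(1+|x|))$. Therefore
$$\psi_t=\frac d2\log\frac h{h'}+\frac12\Big(\frac1h-\frac1{h'}\Big)|z-x|^2+\frac h{h'}\,g\cdot(z-x)-\frac{h^2}{2h'}|g|^2 .$$
Since $h/h'=1+O(h)$ and $1/h-1/h'=1/2+O(h)$,
$$\psi_t(x,z)=\mathcal L(z)-\mathcal L(x)+\varepsilon(x,z)+O\big(h(1+|x|^2+|z|^2)\big).\tag{7}$$

By Bayes' rule, $\widehat K_t$ maps the measure $u\,p_0$ to $(Tu)\,p_0$, where
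$$Tu(x)=\mathbf E_x\big[e^{\psi_t(X,Z)}u(X)\big].\tag{8}$$
Here $\mathbf E_x$ refers to one *untilted* step from $x$: first $Z=x+\sqrt h\,G$, then $X\sim R_t(Z,\cdot)$.

### B.2 One untilted step

To sample $X$ given $Z$, draw $\xi$ from the law proportional to $\varphi_{s(\xi)^2h}(Z-\xi)\mu(d\xi)$. With an independent standard Gaussian $G'$, set
$$X=\xi+\gamma(\xi)(Z-\xi)+\sqrt{\gamma(\xi)h}\,G'.\tag{9}$$
Define the nonnegative error
$$\Delta=\sqrt h\,(|G|+|G'|)+|Z-\xi|/s(\xi)-\rho(Z).$$

**Lemma 1.** *Uniformly in $x$, we have $\mathbf P_x(\Delta>\delta)\le Ch^{-d/2}e^{-c\delta^2/h}$. For every fixed $C'$,*
$$\mathbf E_x\,e^{C'(\omega(\Delta)+h)}\le e^{O(\sqrt{h\Lambda})}.\tag{10}$$
*Moreover, for a suitable constant $\lambda>0$ and $V=e^{\lambda\omega(\rho)}$,*
$$|Z-x|\le\Delta,\qquad|Z-X|\le\rho(x)+\Delta,\qquad\rho(X)\le\bar\gamma\rho(x)+\Delta,\tag{11}$$
$$|\psi_t(X,Z)|\le C_0\big(\omega(\rho(x))+\omega(\Delta)+h\big),\tag{12}$$
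$$e^{\psi_t(X,Z)}V(X)\le V(x)\,e^{-\rho(x)+C(\omega(\Delta)+h)}.\tag{13}$$

*Proof.* Given $Z=z$, compare the set $\{\xi:|z-\xi|/s(\xi)>\rho(z)+\delta\}$ with the ball of radius $\delta/2$ about a minimizer in $\rho(z)$. By (6), the conditional probability of this set is at most
$$C\min(\delta,1)^{-d}\,e^{-[(\rho(z)+\delta)^2-(\rho(z)+\delta/2)^2]/(2h)}\le C\min(\delta,1)^{-d}e^{-3\delta^2/(8h)}.$$
Together with Gaussian tails, this proves the tail bound for $\delta\ge\sqrt h$. It is trivial for smaller $\delta$. Splitting the expectation at a large multiple of $\sqrt{h\Lambda}$ gives (10).

The bounds (11) follow from (9), using $s\ge1$ and $(1-\gamma)s\le1$. They imply $|X|,|Z|\le C(1+\rho(x)+\Delta)$. Then (2), (7) and the linear growth of $\nabla\mathcal L$ give (12). By convexity, $\omega(\bar\gamma\rho+\Delta)\le\bar\gamma\omega(\rho)+C\omega(\Delta)$. Taking $\lambda=(C_0+1)/(1-\bar\gamma)$ proves (13). ∎

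### B.3 Geometry of a bridge

Let $(a,b)$ be a bridge and $D=D(a,b)$. Every $\xi\in S\setminus\{a,b\}$ satisfies $|m-\xi|>s(\xi)D$. Otherwise the triangle inequality gives $D(\xi,a)\le D$ and $D(\xi,b)\le D$, and one of these contradicts Assumption 1(iii). Hence $\rho(m)=D$.

Now take $x\in[a,m)$. If $\xi$ is on the side of $b$, then $|x-\xi|\ge|a-\xi|-|x-a|>s(\xi)D$, whereas $|x-a|<s(a)D$. If $\xi\ne a$ is on the side of $a$ and $s(\xi)=s(a)$, then $|x-\xi|\ge|m-\xi|-|m-x|>|x-a|$. This proves (iv) when the thicknesses are equal or $k=2$.

## C Proof of theoretical results

### C.1 Proof of Theorem 1

We first state four lemmas, whose proofs follow in Appendices C.2–C.5.

**Lemma 2 (Invariant density).** *For small $t$ there is a function $u\in L^1(p_0)$ such that $u=Tu$ and $0<u\le V$ everywhere, and $\sup_{\rho\le r}u\ge1$.*

Let $\mathbb P$ denote the following law. Draw $\xi\sim\mu$, then $X\sim\mathcal N(\xi,\gamma(\xi)s(\xi)^2hI_d)$, then $Z\sim\mathcal N(X,hI_d)$. Given $Z$, draw a conditionally independent copy $(\xi',X')$ of $(\xi,X)$. Put
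$$W=u(X)e^{\psi_t(X,Z)},\qquad W'=u(X')e^{\psi_t(X',Z)}.$$
The measure $u\,p_0$ is invariant, so the flow out of any Borel set $A$ equals the flow into it. Exchanging $X$ and $X'$, this reads
$$\mathbb E[\,W-W';\ X\in A,\ X'\notin A\,]=0.\tag{14}$$
Since $W\le e^{C(1+|X|^2+|Z|^2)}$, every fixed moment of $W$ and $W'$ stays bounded as $t\to0$.

**Lemma 3 (Isoperimetry).** *For every Borel set $A$ and every $i$,*
$$\mathbb P(X\in A,\ X'\notin A)\ge c\sqrt h\;p^i(A)\big(1-p^i(A)\big).$$

**Lemma 4 (Flatness).** *There are numbers $\alpha_i=\alpha_i(t)\in(0,C]$ such that, for every fixed $C_1$,*
$$\sup\big\{|u(x)e^{-\mathcal L(x)}-\alpha_i|:\operatorname{dist}(x,S_i)\le C_1r\big\}\to0 .$$

**Lemma 5 (Descent).** *Let $a\in S_i$ be an endpoint of a bridge, and define $x_n$ by (3) with $\gamma=\gamma_i$. Whenever $y_t\to x_1$,*
$$u(y_t)=\alpha_i\exp\Big(\mathcal L(x_1)+\sum_{n\ge1}\varepsilon(x_{n+1},x_n)\Big)+o(1).$$

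*Proof of Theorem 1.* **Step 1: Ergodicity.** By Lemma 2, $\widehat q_t\propto u\,p_0$ is invariant. Every $\widehat K_t(x,\cdot)$ is equivalent to $p_0$, hence to $\widehat q_t$, so the kernel is irreducible and aperiodic. An irreducible aperiodic kernel whose transitions are all absolutely continuous with respect to an invariant probability converges to it in total variation from every state (Tierney, 1994). This also gives uniqueness.

**Step 2: Crossings go through the pass.** Fix a bridge $(a,b)\in S_i\times S_j$, with sides $S'\ni a$ and $S''\ni b$, and let $D=D(a,b)$. Define $\rho',\rho''$ like $\rho$, with the minimum taken over $S',S''$. The triangle inequality gives $\max(\rho',\rho'')\ge D$ everywhere. Let
$$A=\{\rho'<\rho''\},\qquad H=\{X\in A,\ X'\notin A\},\qquad H_0=\{\xi\in S',\ \xi'\in S''\}.$$

The law of $(\xi,Z,\xi')$ is
$$\mu(d\xi)\,\mu(d\xi')\,\varphi_{s(\xi)^2h}(z-\xi)\,\varphi_{s(\xi')^2h}(z-\xi')\,dz/\bar p(z).$$
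We have $\bar p(z)\le Ch^{-d/2}e^{-\rho(z)^2/(2h)}$ and $\rho(m)=D$. Integrating over small fixed neighborhoods of $(a,m,b)$ gives
$$\mathbb P(H_0)\ge e^{-(D^2+o(1))/(2h)}.\tag{15}$$
Call an event *negligible* if its probability is at most $e^{-c/h}\mathbb P(H_0)$ for some $c>0$. We make three observations.

First, $H\triangle H_0$ is negligible. On this event, $|X-\xi|/s(\xi)\ge D$ or $|X'-\xi'|/s(\xi')\ge D$. This has probability at most $e^{-(D^2-o(1))/(2\bar\gamma h)}$, and $\bar\gamma<1$.

Second, $(Z-\xi)/s(\xi)$ and $(Z-\xi')/s(\xi')$ both have law $\mathcal N(0,hI_d)$. For each fixed $\delta>0$, the event that either norm exceeds $D+\delta$ is therefore negligible. On $H_0$, both norms are at most $D$ only when $(\xi,Z,\xi')=(a,m,b)$. By compactness, the part of $H_0$ where this triple lies outside a given neighborhood of $(a,m,b)$ is negligible.

Third, the standard Gaussians in the representations (9) of $X$ and $X'$ are independent of $(\xi,Z,\xi')$. So the part of $H_0$ where either noise term exceeds a fixed constant is negligible.

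It follows that, for each $\delta>0$, the part $H_\delta$ of $H$ on which $(X,Z,X')$ is farther than $\delta$ from
$$\big(a+\gamma_i(m-a),\ m,\ b+\gamma_j(m-b)\big)$$
is negligible.

**Step 3: Flow balance.** Hölder's inequality gives $\mathbb E[W+W';H_\delta]\le C_n\mathbb P(H_\delta)^{1-1/n}$. By (15), this is $o(\mathbb P(H))$ for a large fixed $n$.

On $H\setminus H_\delta$, Lemma 5 and (7) show that $W$ and $W'$ are uniformly close to
$$\alpha_ie^{\mathcal L(m)+\mathcal E_{\gamma_i}(a,m)}\quad\text{and}\quad\alpha_je^{\mathcal L(m)+\mathcal E_{\gamma_j}(b,m)},$$
with errors that vanish as $t\to0$ and then $\delta\to0$. Dividing (14) by $\mathbb P(H)$ yields
$$\alpha_ie^{\mathcal E_{\gamma_i}(a,m)}-\alpha_je^{\mathcal E_{\gamma_j}(b,m)}\to0.\tag{16}$$

**Step 4: Conclusion.** Lemmas 2 and 4 give $\max_i\alpha_i\ge c$. Applying (16) along $\mathcal T$, we obtain $\alpha_i=\alpha e^{c_i}+o(1)$ for some $\alpha=\alpha(t)$ bounded above and below. The measure $p^i$ gives mass $1-o(1)$ to $\{\operatorname{dist}(\cdot,S_i)\le r\}$, and $u$ and $e^{\mathcal L}$ are bounded in $L^2(p^i)$. Hence Lemma 4 implies $\int|u-\alpha e^{c_i+\mathcal L}|\,dp^i\to0$. Summing over $i$ and normalizing completes the proof. ∎

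### C.2 Proof of Lemma 2

By (10) and (13), $TV\le2V$ everywhere and $TV\le e^{-r/2}V$ on $\{\rho>r\}$. Also $V\in L^1(p_0)$ for small $t$.

For any probability density $v$ with respect to $p_0$,
$$Tv(x')=\int v(x)\,p_0(dx)\int\widehat F_t(x,z)\,\frac{\varphi_h(z-x')}{\bar p(z)}\,dz .$$
On $\{\rho\le r\}$, this is bounded by a constant $M_t\ge1$ independent of $v$. Indeed, if some $\gamma_i>0$, the last ratio is bounded because $\bar p$ has wider Gaussian tails. If all $\gamma_i=0$, the ratio grows at most exponentially in $|z|$, and $x$ ranges over the compact set $S$.

By induction, $T^n1\le M_tV$ for all $n$. The Cesàro means of these densities are dominated, so they have a weak limit point in $L^1(p_0)$. It is a probability density, bounded by $M_tV$ and fixed by $T$ almost everywhere. Applying $T$ once gives a version $u$ with $u=Tu$ and $0<u\le2M_tV$ everywhere.

Rescale so that $\sup u/V=1$. On $\{\rho>r\}$ we have $u\le TV\le e^{-r/2}V$. The supremum is therefore approached on $\{\rho\le r\}$, where $V\ge1$. ∎

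### C.3 Proof of Lemma 3

**Step 1: Reduction to $\mu_i$.** Let $\beta=\mathbb P(X\in A,X'\notin A)=\mathbb E[R_t(Z,A)(1-R_t(Z,A))]$, and let $B'=\{z:R_t(z,A)>\frac12\}$. Then $\mathbb P(1_A(X)\ne1_{B'}(Z))\le2\beta$. From now on, condition on $\xi\in S_i$, which costs a constant factor.

Given $\xi$, the pair $(X,Z)$ is Gaussian with coordinatewise correlation $\sqrt{\gamma_i}$. For such a pair, the maximal correlation inequality states that $\operatorname{Var}\mathbb E[g(X)\mid Z]\le\gamma_i\operatorname{Var}g(X)$ for all square-integrable $g$ (Gebelein, 1941; it follows from the Hermite expansion in any dimension). Thus
$$(1-\gamma_i)\,\mathbb E\operatorname{Var}(1_A(X)\mid\xi)\le C\beta ,$$
which is trivial when $\gamma_i=0$.

Let $B=\{\xi\in S_i:\mathbb P(X\in A\mid\xi)>\frac12\}$. Then $\mathbb P(1_A(X)\ne1_B(\xi))\le C\beta$. Consequently $|p^i(A)-\mu_i(B)|\le C\beta$, and the function $g(\xi)=\mathbb P(1_B(\xi)\ne1_{B'}(Z)\mid\xi)$ satisfies $\int g\,d\mu_i\le C\beta$.

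**Step 2: One patch.** If $\xi_1\in B$ and $\xi_2\in S_i\setminus B$ are within distance $C\sqrt h$, then $g(\xi_1)+g(\xi_2)\ge c$, because the two conditional Gaussian laws of $Z$ overlap by a constant.

Let $\phi$ parametrize a patch, and let $\nu$ be the image of Lebesgue measure. Take $Y,Y'$ independent and uniform on the cube. For $n=\lceil h^{-1/2}\rceil$ and $0\le j\le n$, set $\xi_j=\phi(Y+\frac jn(Y'-Y))$. Consecutive points are within $C\sqrt h$, so
$$|1_B(\xi_0)-1_B(\xi_n)|\le C\sum_{j=0}^ng(\xi_j).$$
The law of each $\xi_j$ is at most $2^d\nu$. Taking expectations gives $\nu(B)(1-\nu(B))\le C\beta/\sqrt h$.

**Step 3: Gluing.** On each patch, either $B$ or its complement has measure at most $C\beta/\sqrt h$. If $\beta/\sqrt h$ is below a small constant, the overlaps force the same alternative on all patches. Hence $\min(\mu_i(B),1-\mu_i(B))\le C\beta/\sqrt h$, which is trivial in the remaining case. Step 1 transfers this bound to $p^i(A)$. ∎

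### C.4 Proof of Lemma 4

Let $f=ue^{-\mathcal L}$. Let $N_i$ be a fixed bounded neighborhood of $S_i$ at positive distance from the other pieces, so that $f\le C$ on $N_i$. Put
$$A_\tau=\{x\in N_i:f(x)>e^\tau\},\qquad M(\tau)=p^i(A_\tau),\qquad\theta=h\Lambda^4 .$$
Write $\eta$ for any error of size $O(e^{-c\Lambda^4})$. Such errors absorb fixed powers of $1/h$.

**Step 1: Flow across a level set.** Let $\Omega$ be the event that $|X-\xi|$, $|Z-X|$ and $|Z-X'|$ are all at most $\sqrt h\Lambda^2$. Then $\mathbb P(\Omega^c)\le\eta$. Since $\varepsilon(x,z)=O(|z-x|^2)$ on bounded sets, (7) gives, on $\Omega$,
$$W=f(X)e^{\mathcal L(Z)+O(\theta)},\qquad W'=f(X')e^{\mathcal L(Z)+O(\theta)}.$$

For $\tau\ge-\Lambda$, let $H=\Omega\cap\{X\in A_\tau,X'\notin A_\tau\}$. By (14) and Cauchy–Schwarz, $e^{-\tau}|\mathbb E[W-W';H]|\le\eta$. On $H$ we have $X'\in N_i$, so $f(X)>e^\tau\ge f(X')$. For $0<\kappa\le1$, it follows that on $H$,
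$$e^{-\tau}(W-W')\ge-C\theta+c\kappa\,\mathbf 1\{X'\notin A_{\tau-\kappa}\}.$$
Choose $\kappa$ to be a large constant multiple of $\theta$. Taking expectations gives $\mathbb P(H,\,X'\notin A_{\tau-\kappa})\le\frac12\mathbb P(H)+\eta$. Therefore $p_0(A_{\tau-\kappa}\setminus A_\tau)\ge\frac12\mathbb P(H)-\eta$. The other components give $N_i$ mass at most $\eta$, so Lemma 3 yields
$$M(\tau-\kappa)-M(\tau)\ge c\sqrt h\,M(\tau)(1-M(\tau))-\eta.\tag{17}$$

**Step 2: Iteration.** Let $\zeta=e^{-\Lambda^3}$, $\tau_i=\sup\{\tau:M(\tau)\ge\zeta\}$ and $\alpha_i=e^{\tau_i}$. Then $M(\tau_i)\le\zeta\le M(\tau_i-\kappa)$.

Suppose $\tau_i>-\Lambda/2$. While $M\in[\zeta,1-\zeta]$, inequality (17) shows that each decrease of $\tau$ by $\kappa$ multiplies $M/(1-M)$ by at least $1+c\sqrt h$. After $O(\Lambda^3/\sqrt h)$ decreases, $M$ exceeds $1-\zeta$. The total decrease is $O(\sqrt h\Lambda^7)=o(1)$.

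If instead $\tau_i\le-\Lambda/2$, then $0<f\le\alpha_i\le\sqrt h$ on $N_i\setminus A_{\tau_i}$. In both cases there is a set $B\subset N_i$ with $p_0(B)\le3\zeta$ such that $\sup_{N_i\setminus B}|f-\alpha_i|\to0$.

**Step 3: Pointwise control.** Let $\operatorname{dist}(x,S_i)\le C_1r$. For $|z-x|\le r$, (6) gives $\varphi_h(z-x)/\bar p(z)\le e^{C\Lambda^2}$. Since $\int\bar p(z)R_t(z,B)\,dz=p_0(B)$,
$$\mathbf P_x(X\in B)\le\mathbf P_x(\Delta>r)+3\zeta e^{C\Lambda^2}\to0 .$$
By (11) and (12), with probability tending to one we have $X\in N_i\setminus B$ and $|X-x|+|\psi_t(X,Z)|=O(r)$. On that event, the integrand in (8) is $\alpha_ie^{\mathcal L(x)}+o(1)$. The integrand is bounded in $L^2$ by $u\le V$, (10) and (13). All these estimates are uniform in $x$, so $u=Tu$ proves the claim. ∎

### C.5 Proof of Lemma 5

Start at $X_1=y_t$. Obtain $(Z_n,X_{n+1})$ from $X_n$ by an untilted step, with auxiliary variables $\xi_n,\Delta_n$. For $N=\lceil\Lambda^2\rceil$, iterating (8) gives
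$$u(y_t)=\mathbf E\Big[\exp\Big(\sum_{n=1}^N\psi_t(X_{n+1},Z_n)\Big)\,u(X_{N+1})\Big].\tag{18}$$
By (10) and (13), the second moment of the integrand is at most $V(y_t)^2e^{O(N\sqrt{h\Lambda})}=O(1)$. We may therefore restrict to the event that every $\Delta_n\le r$, whose probability tends to one. The limits below are uniform on this event.

By (11) and (12),
$$\rho(X_n)+|X_{n+1}-X_n|+|\psi_t(X_{n+1},Z_n)|\le C(\bar\gamma^{\,n}+r).\tag{19}$$
For each fixed $n$, we claim that $X_n\to x_n$. If this holds for $n$, then $Z_n\to x_n$ and $|Z_n-\xi_n|/s(\xi_n)\le\rho(Z_n)+r$. Assumption 1(iv) and compactness force $\xi_n\to a$. Then (9) gives $X_{n+1}\to x_{n+1}$.

Since $Nr\to0$, the bound (19) controls the remaining terms. Thus $X_{N+1}\to a$ and $\operatorname{dist}(X_{N+1},S_i)=O(r)$. By (7), the sum in (18) converges to
$$\mathcal L(x_1)-\mathcal L(a)+\sum_{n\ge1}\varepsilon(x_{n+1},x_n).$$
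Finally, Lemma 4 gives $u(X_{N+1})=\alpha_ie^{\mathcal L(a)}+o(1)$. ∎

### C.6 Proof of Theorem 2

In (4), the terms $\frac14|x_n-x_{n+1}|^2$ agree on the two sides, and the values of $\mathcal L$ telescope. This leaves (5). Denote its right-hand side by $\mathcal D(a,b)$.

Let $g(\tau)=\nabla\mathcal L(m+\tau e)\cdot e$ and $\tau_n=1-\gamma^{n+1}$. Then
$$\mathcal D(a,b)=(1-\gamma)\sum_{n\ge0}\gamma^n\big[g(-\tau_n)+g(\tau_n)\big]-\int_{-1}^1g .$$
This vanishes for affine $g$, so a quadratic $\mathcal L$ has no bias. For $g(\tau)=\tau^2$ it equals
$$2\Big(1-\frac{2\gamma}{1+\gamma}+\frac{\gamma^2}{1+\gamma+\gamma^2}\Big)-\frac23=16\,C_\gamma,\qquad C_\gamma:=\frac{(1-\gamma)(2+\gamma^2)}{24(1+\gamma)(1+\gamma+\gamma^2)}>0 .$$
For $\mathcal L\in C^3$, Taylor's theorem therefore gives, uniformly on bounded sets,
$$\mathcal D(a,b)=C_\gamma\nabla^3\mathcal L(m)[b-a]^{\otimes3}+o(|b-a|^3),\qquad|\mathcal D(a,b)|\le C|b-a|^3.\tag{20}$$

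Suppose that the bias vanishes for all two-point priors. Then $\mathcal D\equiv0$. This condition is linear in $\mathcal L$ and invariant under translations, so it holds for every mollification of $\mathcal L$. By (20), each mollification is a polynomial of degree at most two, and so is their locally uniform limit $\mathcal L$.

Finally, suppose that $|y-\mathcal A(x)|^2$ has degree at most two in $x$ for $n+1$ affinely independent values of $y$. Taking differences shows that each coordinate of $\mathcal A$ has degree at most two. The quartic part of $|y-\mathcal A|^2$ is then the sum of the squares of their quadratic parts. These must vanish, so $\mathcal A$ is affine. ∎

### C.7 Proof of Theorem 3

**Step 1: Packing.** Take distinct bridges $(a,b)$ and $(a',b')$, with lengths $l\ge l'$ and midpoints $m,m'$. The points $a',b'$ lie on the same side of the first bridge, say that of $a$. Hence $|b-a'|,|b-b'|\ge l$. By the minimality of the second bridge, one of $|a-a'|,|a-b'|$ is at least $l'$. Therefore
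$$4|m-m'|^2=|a-a'|^2+|a-b'|^2+|b-a'|^2+|b-b'|^2-l^2-l'^2\ge l^2 .$$
So the open balls centered at the midpoints, with radii one quarter of the bridge lengths, are disjoint. If $\mathcal B$ has radius $R$, comparing volumes gives $\sum l^d\le(6R)^d$.

For $d\le3$, (20) now yields
$$\max_{i,j}|c_i-c_j|\le C\sum l^3\le C\min(\delta,2R)^{3-d}.$$
Since $\operatorname{Bias}(\mu)\le1-e^{-\max|c_i-c_j|}$, both upper bounds follow.

**Step 2: A winding path.** Choose coordinates and a cube $[0,\ell]^d\subset\mathcal B$ on which $0.9\beta\le\partial_1^3\mathcal L\le1.1\beta$ for some $\beta>0$. Since $B(\delta)$ is nondecreasing, it suffices to treat $\delta=\ell/(2n)$ for large $n$.

Consider the $N=n^{d-1}$ rows $[0,\ell]\times\{v\}$, with $v\in2\delta\{0,\dots,n-1\}^{d-1}$. Order them so that consecutive rows are neighbors in this grid. Traverse odd rows in direction $e_1$, placing points at spacing $\delta$. Traverse even rows in direction $-e_1$, at spacing $\delta/2$. Join consecutive rows by one extra point halfway between the end of one and the start of the next, and count it with the earlier row. Let $\mu$ be uniform on all these points.

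Every step of this path has length at most $\delta$. Two nonconsecutive points on the same segment $[0,\ell]\times\{v\}$ are farther apart than any step between them. All other nonconsecutive pairs are more than $\delta$ apart. Thus the path is the tree in Assumption 1(iii).

**Step 3: Accumulation.** By (20), for large $n$, the offsets $c_i$ increase by at least $0.8\,C_\gamma\beta\ell\delta^2$ along an odd row. They decrease by at most $0.3\,C_\gamma\beta\ell\delta^2$ along an even row, and change by $O(\delta^3)$ at a turn. Within a row they vary by $O(\delta^2)$. Hence, for $j<j'$, every offset in row $j'$ exceeds every offset in row $j$ by at least
$$\big(c(j'-j)-C\big)\delta^2.\tag{21}$$
Since $\mathcal L$ is bounded on the cube, every row has $\pi$-mass of order $1/N$.

For $d=2,3$, the offsets in the last third of the rows exceed those in the first third by $\vartheta\ge cN\delta^2\asymp\delta^{3-d}$. For $d=1$, the same holds for the last and first thirds of the single row. Passing from $\pi$ to $\pi^\dagger$ therefore multiplies the mass of the last third by at least $e^{\vartheta/2}$, or that of the first third by at most $e^{-\vartheta/2}$. Both thirds have $\pi$-mass at least $c$, so $\operatorname{Bias}(\mu)\ge c\delta^{3-d}$.

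For $d\ge4$, fix $0<\theta<1/2$, and compare the first $(1-2\theta)N$ rows with the last $\theta N$ rows. By (21), the former have $\pi^\dagger$-mass at most $C\theta^{-1}e^{-c\theta n^{d-3}}$. Their $\pi$-mass is at least $1-C\theta$. Letting $n\to\infty$ and then $\theta\to0$ proves (ii). ∎

### C.8 Proof of Theorem 4

Let $N=2J+1$. Choose $N$ disjoint closed slabs orthogonal to $b-a$ and strictly between $a$ and $b$. Let $\chi_l$ be a smooth function of $x\cdot(b-a)$ that rises from $0$ to $1$ inside the $l$-th slab and is constant on either side. For $w\in\{0,1\}^N$, set $\mathcal L_w=\sum_lw_l\chi_l$. The posterior odds of $b$ against $a$ are $e^{|w|}$, where $|w|=\sum_lw_l$.

Each query depends on at most one bit of $w$. Once its internal randomness is fixed, an iteration is thus a decision tree of depth at most $J$. Hence the transition probabilities $P_t(w)$ from $a$ to $b$, and $Q_t(w)$ from $b$ to $a$, are multilinear polynomials of degree at most $J$.

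The average of a monomial of degree $l$ over $\{|w|=j\}$ is $\binom jl/\binom Nl$. So the averages $\bar P_t(j)$ and $\bar Q_t(j)$ are polynomials in $j$ of degree at most $J$.

Suppose that the kernels were consistent for every $\mathcal L_w$. Then $Q_t(w)>0$ for small $t$, and $P_t(w)/Q_t(w)\to e^{|w|}$. Hence $\bar P_t(j)/\bar Q_t(j)\to e^j$. Divide both polynomials by $\max_{0\le j\le N}\bar Q_t(j)$ and pass to a subsequence. We obtain polynomials $P$ and $Q\not\equiv0$ of degree at most $J$ with
$$P(j)=e^jQ(j),\qquad j=0,\dots,2J+1 .$$
Apply the forward difference $J+1$ times. The left side vanishes. The right side becomes $e^j\widetilde Q(j)$, where $\widetilde Q$ has the same degree as $Q$ and its leading coefficient is multiplied by $(e-1)^{J+1}$. Thus a nonzero polynomial of degree at most $J$ vanishes at $0,\dots,J$, a contradiction. ∎

## D Metropolis–Hastings Correction

The following correction is due to Takao et al. (2026) for general forward kernels, and goes back to Titsias & Papaspiliopoulos (2018) for Gaussian priors. After a full iteration $x\to z\to x'$, accept $x'$ with probability
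$$\min\big\{1,\ \exp\big(\mathcal L(x')+\psi_t(x',z)-\mathcal L(x)-\psi_t(x,z)\big)\big\}.$$
When $x\sim q_0$, the measure of accepted triples is proportional to
$$\min\big\{e^{\mathcal L(x)+\psi_t(x,z)},\,e^{\mathcal L(x')+\psi_t(x',z)}\big\}\,\mathbb P(dx,dz,dx').$$
This is symmetric in $x$ and $x'$, so $q_0$ is invariant for every prior and every horizon. No prior density is evaluated. For a crossing $a\to m\to b$ between unblurred pieces, (7) shows that the logarithm of the acceptance ratio tends to $\mathcal L(b)-\mathcal L(a)-I_0(a,b)$. The correction thus cancels exactly the trapezoidal error in (5).
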